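# Adaptive Exploration of Latent MDPs with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *latent MDP*, each episode takes place in one of $M$ unknown MDPs, drawn at random and never revealed. Kwon et al. (2021a) proved that learning can require of order $(SA/M)^M/\varepsilon^2$ episodes. The known upper bounds are much larger: they pay at least a factor $SA$ for each of $2M-1$ checkpoints, even when all contexts share their transitions. We show that the lower bound has the right exponent. Our algorithm, RF-Splice, has an outer loop modeled on RF-UCRL (Kaufmann et al., 2021). For fixed $M$, up to logarithms and powers of the horizon, it uses $((SA)^M/\varepsilon^2)(\log(1/\delta)+S^4A)$ episodes in expectation. With probability $1-\delta$, it then yields an $\varepsilon$-optimal history-dependent policy for every reward function. No separation or reachability assumption is made. The minimax complexity in $S$ and $A$ is therefore $(SA)^{M+O(1)}$, and the exponent is exactly $M$ in the small $\delta$ regime.

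## 1. Introduction

An agent often has to act without seeing a feature of its environment that stays fixed during an episode, such as the type of a user. We model this as a latent Markov Decision Process (LMDP) with $S\ge2$ states, $A\ge2$ actions, horizon $H$ and $M$ contexts. Each episode starts in a state $s_1$, with a hidden context $m\in[M]$ drawn from a distribution $w$. Playing $a$ in state $s$ at step $h$ produces a signal $z$ and a next state $s'$ with probability $p_{m,h}(z,s'|s,a)$. The signal takes $Z$ values and can represent an observed random reward. A random or context-dependent initial state is obtained by adding one step.

We write $\Theta$ for the set of all models $\theta=(w,(p_{m,h}))$ and $\theta^\star$ for the true one. Past observations are informative about $m$, so policies may depend on the whole history. Given a function $r$ from trajectories to $[0,1]$, the value $V^\pi_\theta(r)$ is the expectation of $r$ under policy $\pi$ in model $\theta$. We want to use few episodes to find a model $\hat\theta$ whose optimal policies $\hat\pi_r$ satisfy

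$$\mathbb P\Big(\text{for all } r,\ \ \max_\pi V^\pi_{\theta^\star}(r)-V^{\hat\pi_r}_{\theta^\star}(r)\le\varepsilon\Big)\ge1-\delta. \tag{1}$$

Kwon et al. (2021a) proved that $\Omega((SA/M)^M/\varepsilon^2)$ episodes can be necessary, even for a single reward function. Upper bounds were first obtained for *reward-mixing* MDPs, in which the context only affects the signals (Kwon et al., 2021b, 2023). For this subclass, Kwon et al. (2023) estimate all moments of order $2M-1$ and need $(SA)^{2M-1}/\varepsilon^2$ episodes, leaving aside factors in $M,H,Z$ and logarithms.

For general LMDPs, the best bound we know of is due to Kwon et al. (2024). Their algorithm switches between stored policies at up to $2M-1$ checkpoints, and each checkpoint costs a polynomial in $S$ and $A$. The resulting $\mathrm{poly}(S,A)^M$ bound matches the lower bound only up to a polynomial, which leaves the exponent open.

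In this paper, we show that the exponent is $M+O(1)$. Our outer loop follows the RF-UCRL algorithm of Kaufmann et al. (2021) for ordinary MDPs, which descends from an algorithm of Fiechter (1994). It maintains one upper bound on the estimation error, valid for all policies and rewards. It explores where this bound is largest and stops when the bound is small. Its analysis sums over time using *pseudo-counts*.

RF-Splice gets its exponent from two ingredients.

- **$M$ pieces are enough.** Earlier analyses view the difference of two models as a signed mixture with $2M$ components and spend a checkpoint to remove each one. We only remove the $M$ components of the competing model. The true components are handled together by linear algebra. This introduces signed coefficients, which Lemma 8 allows.
- **Each piece costs only a factor $SA$**, up to logarithms and powers of $M$ and $H$. To get this, we use weights in the sampling rule that resemble pseudo-counts but count errors instead of visits.

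**Other approaches to latent MDPs.** The exponential dependence on $M$ can be avoided when contexts are revealed in hindsight (Kwon et al., 2021a; Zhou et al., 2023), or when they are separated and the horizon is long enough (Chen et al., 2024). We make neither assumption, so the contexts need not be identifiable.

**Outline.** Section 2 defines the learning problems and Section 3 describes RF-Splice. Section 4 bounds its sample complexity, and Section 5 compares this bound with a lower bound. The auxiliary results are proved in the appendices.

## 2. Two PAC Problems in Latent MDPs

An algorithm chooses a policy for each episode from the data of earlier episodes. It stops after an almost surely finite number $\tau$ of episodes, and its *sample complexity* is $\mathbb E[\tau]$. It knows $S,A,Z,H$ and $M$. Since weights may vanish, an upper bound on the number of contexts suffices.

**Definition 1 (reward-free exploration).** An algorithm that outputs a model is $(\varepsilon,\delta)$-PAC for reward-free exploration (RFE) if (1) holds for every $\theta^\star\in\Theta$.

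**Definition 2 (best policy identification).** Given $r$, an algorithm that outputs a policy $\hat\pi$ is $(\varepsilon,\delta)$-PAC for best policy identification (BPI) if, for every $\theta^\star\in\Theta$,
$$\mathbb P\big(\max_\pi V^\pi_{\theta^\star}(r)-V^{\hat\pi}_{\theta^\star}(r)\le\varepsilon\big)\ge1-\delta .$$

An algorithm for RFE also solves BPI. We prove the upper bound for RFE and the lower bound for BPI, so both hold for both problems. For a sum of $H$ rewards in $[0,1]$, replace $\varepsilon$ by $\varepsilon/H$.

## 3. Reward-Free Splicing

**Notation.** For $1\le i\le j\le H+1$, a *segment* from $(i,s)$ to $(j,s')$ is a sequence $\xi=(s_i,a_i,z_i,s_{i+1},\dots,s_j)$ with $s_i=s$ and $s_j=s'$. Its likelihood vector $p_\theta(\xi)\in[0,1]^M$ has coordinates
$$\prod_{h=i}^{j-1}p_{m,h}(z_h,s_{h+1}|s_h,a_h),\qquad m\in[M].$$
Products of vectors and inequalities between vectors are coordinatewise. Thus $p_\theta(\xi\xi')=p_\theta(\xi)p_\theta(\xi')$.

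A *history* is a segment starting from $(1,s_1)$, and a *trajectory* is a history ending at step $H+1$. For a history $x$, let $P_\theta(x)=\langle w,p_\theta(x)\rangle$. The *weight* $\pi(x)$ is the product of the probabilities with which $\pi$ selects the actions of $x$. The probability of observing $x$ is then $\pi(x)P_\theta(x)$.

The *continuation* $\pi_x$ is the policy that starts where $x$ ends and acts as $\pi$ would after $x$, so that $\pi(x\xi)=\pi(x)\pi_x(\xi)$. A random mixture of policies is a policy, whose weights are the averaged weights.

With sums over all trajectories, define
$$\Delta_\pi(\theta,\theta')=\sum_x\pi(x)\,|P_\theta(x)-P_{\theta'}(x)|,\qquad d_\pi(\theta,\theta')^2=\sum_x\pi(x)\Big(\sqrt{P_\theta(x)}-\sqrt{P_{\theta'}(x)}\Big)^2 .$$
Both $\Delta_\pi$ and $d_\pi$ satisfy the triangle inequality. Both $\Delta_\pi$ and $d_\pi^2$ are linear in the weights of $\pi$.

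Given $\varepsilon\in(0,1]$, we use the constants
$$\gamma=\frac{\varepsilon}{32(9H)^M},\qquad \lambda=\frac{\gamma}{4M^2S},\qquad J=\Big\lceil M\log_2\frac M\lambda\Big\rceil+1,\qquad L=\lceil\log_2S\rceil+1,$$
$$B=4JLH^2S,\qquad T=SB,\qquad \rho=\frac{\gamma}{4(12M^3AB)^{M/2}} .$$
A model has $D=M+MHS^2AZ$ parameters. Let $n(\delta)$ be the smallest positive integer $n$ with $\beta(n,\delta)\le n\rho^2$, where
$$\beta(n,\delta)=2+2\log(1/\delta)+2D\log(1+2Dn^2).$$
By Lemma 10 in Appendix A, a maximum likelihood estimate (MLE) computed from $n(\delta)$ episodes of a policy $\nu$ lies within $d_\nu$-distance $\rho$ of $\theta^\star$ with probability at least $1-\delta$.

**Error upper bounds.** The algorithm works in rounds. In round $t$ it plays a policy $\nu^t$ repeatedly and computes an MLE $\hat\theta^t$ from these episodes. It then forms
$$\bar E^t=\max_\pi\ \max\big\{\Delta_\pi(\theta,\hat\theta^t)\ :\ \theta\in\Theta,\ d_{\nu^t}(\theta,\hat\theta^t)\le3\rho\big\}. \tag{2}$$
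The maxima exist by compactness. This quantity involves no reward function, yet it controls all of them.

**Lemma 3.** If $d_{\nu^t}(\theta^\star,\hat\theta^t)\le3\rho$, then $|V^\pi_{\hat\theta^t}(r)-V^\pi_{\theta^\star}(r)|\le\bar E^t/2$ for all $\pi$ and $r$.

*Proof.* The difference of values is $\sum_x\pi(x)(P_{\hat\theta^t}(x)-P_{\theta^\star}(x))(r(x)-\frac12)$. Its absolute value is at most $\Delta_\pi(\theta^\star,\hat\theta^t)/2$, and $\theta^\star$ is feasible in (2). ∎

**Pseudo-counts.** When $\bar E^t>\varepsilon$, let $(\pi^t,\theta^t)$ attain the maximum in (2). We call $\pi^t$ the greedy policy. Its *error profile* is the probability distribution on trajectories
$$e^t(x)=\pi^t(x)\,|P_{\theta^t}(x)-P_{\hat\theta^t}(x)|\,/\,\bar E^t .$$
For a history $x$, $e^t(x)$ denotes the total mass of the trajectories that extend $x$. For $i\le H$, with inner sums over the histories $x$ ending at $(i,s)$, define
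$$\bar n^t_i(s)=\sum_{t'\le t}\sum_x e^{t'}(x),\qquad \psi^t_{i,s}=\frac1{\bar n_i^{t-1}(s)}\sum_{t'<t}\sum_x e^{t'}(x)\,\pi^{t'}_x . \tag{3}$$
In words, $\psi^t_{i,s}$ draws a pair $(t',x)$ in proportion to $e^{t'}(x)$, then follows $\pi^{t'}$ as if the past had been $x$. If $\bar n^{t-1}_i(s)=0$, it plays uniformly at random.

**Spliced policies.** A *pattern* is a sequence of consecutive nonempty intervals of steps $[i_1,j_1],\dots,[i_k,j_k]$, with $i_{b+1}=j_b+1$. Each interval, called a *block*, is marked *plain* or *probed*. Let $\Sigma$ be the set of patterns with $i_1=1$, $j_k\le H$ and $1\le k\le M$. Then
$$|\Sigma|=\sum_{k=1}^M2^k\binom Hk\le(3H)^M .$$

For $\sigma\in\Sigma$, the policy $\nu^t_\sigma$ acts as follows. On entering a block $[i,j]$ in state $s$, it starts a fresh run of $\psi^t_{i,s}$. In a plain block it follows this run through step $j$. In a probed block it follows the run through step $j-1$ and plays a uniform action at step $j$. After the last block it plays uniformly. The policy $\nu^t$ is the uniform mixture of the $\nu^t_\sigma$.

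**Sampling rule and stopping rule.** An *attempt* of RF-Splice runs the following for $t=1,\dots,T$.

- **Sampling rule:** play $n_0=n(1/(4T))$ episodes with $\nu^t$, and compute $\hat\theta^t$ and $\bar E^t$. If $\bar E^t>\varepsilon$, store $\pi^t$ and $e^t$ and go to the next round.
- **Stopping rule:** if $\bar E^t\le\varepsilon$, play $n_1=n(\delta/2)$ new episodes with $\nu^t$ and compute their MLE $\check\theta$. If $d_{\nu^t}(\check\theta,\hat\theta^t)\le2\rho$, stop and output $\hat\theta^t$.

If this last check fails, or if all $T$ rounds have $\bar E^t>\varepsilon$, the algorithm discards its data and starts a new attempt.

Two features of this algorithm come from Kwon et al. (2024), who build on the optimistic MLE of Liu et al. (2023). One is the search for a policy on which two plausible models disagree. The other is the concatenation of stored policies with random actions in between. RF-Splice differs in using only $M$ blocks and in drawing the pieces with the weights (3).

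## 4. Theoretical Guarantees for RF-Splice

### 4.1 Correctness and Sample Complexity

Say that a model is *accurate* if, for every $r$, its optimal policies are $\varepsilon$-optimal in $\theta^\star$.

**Lemma 4 (correctness).** An attempt outputs a model that is not accurate with probability at most $\delta/2$.

*Proof.* If the check is run in round $t$, then $d_{\nu^t}(\check\theta,\theta^\star)\le\rho$ with conditional probability at least $1-\delta/2$. In that case, passing the check implies $d_{\nu^t}(\theta^\star,\hat\theta^t)\le3\rho$. By Lemma 3 all values are then estimated within $\varepsilon/2$, so $\hat\theta^t$ is accurate. ∎

**Theorem 5.** Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\iota=\log(MHSAZ/\varepsilon)$. RF-Splice is $(\varepsilon,\delta)$-PAC for reward-free exploration. There is an absolute constant $C$ such that, for every LMDP with $M$ contexts,
$$\mathbb E[\tau]\le2(Tn_0+n_1)\le\big(CM^5H^4\iota^2\big)^M\,\frac{(SA)^M}{\varepsilon^2}\Big(\log\frac1\delta+M^4H^3\iota^3\,S^4AZ\Big).$$

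In the small $\delta$ regime, the leading term depends on $S$ and $A$ through $(SA)^M$, up to logarithms. For fixed $\delta$, the dependence is $S^{M+4}A^{M+1}$. For $M\ge5$ this is below the $(SA)^{2M-1}$ of Kwon et al. (2023), so the theorem also improves the dependence on $S$ and $A$ for reward-mixing MDPs.

### 4.2 Proof of Theorem 5

We write $p=p_{\theta^\star}$, with coordinates $p_m$, and $P=P_{\theta^\star}$. Consider one attempt, and let $\mathcal E$ be the event that $d_{\nu^t}(\hat\theta^t,\theta^\star)\le\rho$ in every round played. Lemma 10 and a union bound give $\mathbb P(\mathcal E)\ge3/4$. The main task is to show that, on $\mathcal E$, some round has $\bar E^t\le\varepsilon$.

We first define what it means for the stored policies to account for a continuation of the greedy policy.

**Definition 6.** A history $x$ ending at $(i,s)$, with $i\le H$, is *covered* in round $t$ if the following holds for each $j\in\{i,\dots,H+1\}$. There is a real matrix $K_{x,j}(\xi,\omega)$, indexed by the segments from $(i,s)$ to step $j$, which vanishes unless $\xi$ and $\omega$ end in the same state. With $\kappa(\omega)=\sum_\xi\pi^t_x(\xi)|K_{x,j}(\xi,\omega)|$, it satisfies, for all $m$ and $\omega$,

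- (a) $\ \sum_\xi\pi^t_x(\xi)\,\big|p_m(\xi)-\sum_{\omega'} K_{x,j}(\xi,\omega')p_m(\omega')\big|\le2MS\lambda$;
- (b) $\ \kappa(\omega)\le2MB\,\psi^t_{i,s}(\omega)$;
- (c) $\ \sum_{\omega'}\kappa(\omega')p_m(\omega')\le6M^2$.

For $j=i$ there is a single segment, and we always take $K_{x,i}=1$.

Condition (a) expresses the true likelihood vector of a segment as a signed combination of those of other segments, up to a tiny error. Conditions (b) and (c) make this combination cheap to estimate under $\psi^t_{i,s}$.

Call a history *admissible* if all its proper prefixes are covered, and let $\mathcal G^t$ be the set of admissible trajectories in round $t$. The next two lemmas are proved in Appendix B. The first comes from summing the pseudo-counts over rounds.

**Lemma 7.** If $\bar E^t>\varepsilon$ for all $t\le T$, then $e^t(\mathcal G^t)\ge1/2$ for some $t\le T$.

The second is the reason why $M$ blocks suffice. Note that the vectors $g_{i,j}$ in it may have negative entries.

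**Lemma 8.** Let $q_1,\dots,q_n\in\mathbb R_+^M$. Let $g_{i,j}\in\mathbb R^M$, for $1\le i\le n$ and $i\le j\le n+1$, be arbitrary vectors with $g_{i,i}=\mathbf 1$. For a pattern $\sigma$, let $G_\sigma$ be the product over its blocks $[i,j]$ of $g_{i,j+1}$ if the block is plain, and of $g_{i,j}\,q_j$ if it is probed. Let $\Sigma_k(i)$ be the set of patterns with at most $k$ blocks that start at step $i$ and end by step $n$. It includes the empty pattern, with $G_\emptyset=\mathbf 1$.

Then for all $i\le n+1$, all $c\in\mathbb R$ and all $v\in\mathbb R_+^M$ with at most $k$ nonzero entries,
$$c-\langle v,q_i\cdots q_n\rangle\le3^k\sum_{\sigma\in\Sigma_k(i)}\big|c-\langle v,G_\sigma\rangle\big| .$$

Fix a round $t$ with $\bar E^t>\varepsilon$, and write $\pi=\pi^t$. We prove in four steps that, for every $\theta\in\Theta$,
$$d_{\nu^t}(\theta,\theta^\star)\le4\rho\quad\Longrightarrow\quad\sum_{x\in\mathcal G^t}\pi(x)\,|P(x)-P_\theta(x)|\le\frac\varepsilon4 . \tag{4}$$
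Write $Q=P_\theta$, and fix matrices $K_{x,j}$ for all covered histories.

**Step 1: kernels for patterns.** Let $x$ be a covered history ending at step $i$. We attach to $x$ and to a block $[i,j]$ a kernel on the segments from the end of $x$ to step $j+1$. For a plain block it is $K_{x,j+1}$. For a probed block it is
$$(\xi o,\ \omega o')\mapsto K_{x,j}(\xi,\omega)\,\mathbb 1\{o=o'\},$$
where $o$ and $o'$ are the final triples (action, signal, next state).

Both kernels satisfy (a) and (c). In the probed case this follows by summing over $o$ first, since $\xi$ and $\omega$ end in the same state. By (b), both also satisfy
$$\kappa(\omega)\le2MAB\times(\text{weight of }\omega\text{ under the policy played in that block}). \tag{b$'$}$$
The factor $A$ accounts for the uniform action.

For $\sigma\in\Sigma$ with $k$ blocks, let $\mathcal Y_\sigma$ be the set of admissible histories with $j_k$ transitions. Cut $y\in\mathcal Y_\sigma$ and a history $\omega$ of the same length into blocks, $y=\xi_1\cdots\xi_k$ and $\omega=\omega_1\cdots\omega_k$. Set
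$$K_\sigma(y,\omega)=\prod_{b=1}^kK^{(b)}(\xi_b,\omega_b),$$
where $K^{(b)}$ is the kernel attached to $\xi_1\cdots\xi_{b-1}$ and to block $b$. The product is taken to be zero unless $y$ and $\omega$ are in the same state at every block boundary. Define
$$\tilde P_\sigma(y)=\sum_\omega K_\sigma(y,\omega)P(\omega),\qquad \tilde Q_\sigma(y)=\sum_\omega K_\sigma(y,\omega)Q(\omega).$$
Once the boundary states are fixed, the $\omega_b$ range independently. Hence, in any model $\theta'$,
$$\sum_\omega K_\sigma(y,\omega)\,p_{\theta'}(\omega)=\prod_{b=1}^k\sum_{\omega_b}K^{(b)}(\xi_b,\omega_b)\,p_{\theta'}(\omega_b). \tag{5}$$

**Step 2: reduction to patterns.** Let $\mathcal X$ be the set of admissible histories that are either complete trajectories or not covered. It contains $\mathcal G^t$, and every trajectory has exactly one prefix in $\mathcal X$. Thus $\pi P$ and $\pi Q$ are probability distributions on $\mathcal X$, and
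$$\sum_{x\in\mathcal G^t}\pi(x)|P(x)-Q(x)|\le2\sum_{x\in\mathcal X}\pi(x)\,(P(x)-Q(x))_+ .$$

Take $x\in\mathcal X$ with $n$ transitions and $P(x)>0$. Let $x_{i:j}$ be its part between steps $i$ and $j$, and let $P_h=P(x_{1:h})$. These numbers are positive and $P_1=1$. Apply Lemma 8 with $i=1$, $c=1$, $k=M$, with $v$ the context weights of $\theta$, and with
$$q_h=\frac{P_h}{P_{h+1}}\,p_\theta(x_{h:h+1}),\qquad g_{i,j}=\frac{P_i}{P_j}\sum_\omega K_{x_{1:i},\,j}(x_{i:j},\omega)\,p_\theta(\omega).$$

The left-hand side of the lemma is $1-Q(x)/P(x)$, and the empty pattern contributes zero. For any other pattern $\sigma$, equation (5) gives $\langle v,G_\sigma\rangle=\tilde Q_\sigma(y)/P(y)$, where $y\in\mathcal Y_\sigma$ is the corresponding prefix of $x$.

Now multiply by $\pi(x)P(x)$ and sum over $x$. The histories of $\mathcal X$ that extend a given $y$ have total probability at most $\pi(y)P(y)$. We obtain
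$$\sum_{x\in\mathcal G^t}\pi(x)|P(x)-Q(x)|\le2\cdot3^M\sum_{\sigma\in\Sigma}\ \sum_{y\in\mathcal Y_\sigma}\pi(y)\,|P(y)-\tilde Q_\sigma(y)| . \tag{6}$$

**Step 3: the kernels reproduce the true model.** Fix $\sigma$ and $m$, and let
$$\eta_b=\Big|p_m(\xi_b)-\sum_{\omega_b}K^{(b)}(\xi_b,\omega_b)p_m(\omega_b)\Big| .$$
By (5),
$$\Big|p_m(y)-\sum_\omega K_\sigma(y,\omega)p_m(\omega)\Big|\le\sum_{\emptyset\ne I\subseteq[k]}\ \prod_{b\in I}\eta_b\prod_{b\notin I}p_m(\xi_b).$$
Multiply by $\pi(y)$ and sum over $\xi_k$, then over $\xi_{k-1}$, and so on. By (a), a block in $I$ contributes a factor at most $2MS\lambda$. Any other block contributes at most $1$. Averaging over $m$ with the true weights gives
$$\sum_{y\in\mathcal Y_\sigma}\pi(y)\,|P(y)-\tilde P_\sigma(y)|\le(1+2MS\lambda)^M-1\le e^{\gamma/2}-1\le\gamma . \tag{7}$$

**Step 4: change of measure.** Let $\kappa_\sigma(\omega)=\sum_{y\in\mathcal Y_\sigma}\pi(y)|K_\sigma(y,\omega)|$. Set $U=(2MAB)^M$ and $U'=(6M^2)^M$. Summing from the last block to the first, with (b′) and (c) respectively, gives
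$$\kappa_\sigma(\omega)\le U\,\nu^t_\sigma(\omega),\qquad\sum_\omega\kappa_\sigma(\omega)P(\omega)\le U' .$$

Let $d_\sigma=d_{\nu^t_\sigma}(\theta,\theta^\star)$. We have $|P-Q|\le2\sqrt P\,|\sqrt P-\sqrt Q|+(\sqrt P-\sqrt Q)^2$. Moreover, passing from trajectories to their prefixes cannot increase the Hellinger distance. The Cauchy–Schwarz inequality therefore yields
$$\sum_{y\in\mathcal Y_\sigma}\pi(y)|\tilde P_\sigma(y)-\tilde Q_\sigma(y)|\le\sum_\omega\kappa_\sigma(\omega)|P(\omega)-Q(\omega)|\le2\sqrt{UU'}\,d_\sigma+Ud_\sigma^2 . \tag{8}$$

The average of $d_\sigma^2$ over $\Sigma$ is $d_{\nu^t}(\theta,\theta^\star)^2\le16\rho^2=\gamma^2/(UU')$. By Jensen's inequality, the right-hand side of (8) has average at most $3\gamma$. Together with (7), this bounds (6) by $2\cdot3^M\cdot(3H)^M\cdot4\gamma=\varepsilon/4$, which proves (4).

**End of the proof.** Suppose that $\mathcal E$ holds and that $\bar E^t>\varepsilon$ for all $t\le T$. Take the round $t$ given by Lemma 7. Both $\hat\theta^t$ and $\theta^t$ are within $d_{\nu^t}$-distance $4\rho$ of $\theta^\star$. Applying (4) to each of them gives
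$$\frac{\bar E^t}2\le\bar E^t\,e^t(\mathcal G^t)=\sum_{x\in\mathcal G^t}\pi^t(x)\,|P_{\theta^t}(x)-P_{\hat\theta^t}(x)|\le\frac\varepsilon2,$$
a contradiction. So on $\mathcal E$ the attempt reaches the check, and it passes the check whenever $d_{\nu^t}(\check\theta,\theta^\star)\le\rho$.

An attempt therefore produces an output with probability at least $3/4-\delta/2\ge1/2$. Attempts are independent, so their expected number is at most $2$. This gives $\mathbb E[\tau]\le2(Tn_0+n_1)$. By Lemma 4, it also bounds the probability of an inaccurate output by $\delta$.

It remains to evaluate the constants. We have $\beta(n,\delta)\le a+b\log n$ with $a=2+2\log(1/\delta)+2D\log(3D)$ and $b=4D$. Since $b\log n\le n\rho^2/2+b\log(2b/\rho^2)$,
$$n(\delta)=O\big(\rho^{-2}\,[\log(1/\delta)+D\log(D/\rho)]\big).$$
Next, $J=O(M^2\iota)$ and $L=O(\iota)$, so $B=O(M^2H^2\iota^2S)$ and $T=O(M^2H^2\iota^2S^2)$. It follows that $\rho^{-2}\le(C'M^5H^4\iota^2SA)^M/\varepsilon^2$ for an absolute constant $C'$, and that $D\log(D/\rho)=O(M^2H\iota S^2AZ)$. Substituting these in $2(Tn_0+n_1)$ gives the stated bound. ∎

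## 5. Upper Bounds versus Lower Bounds

To assess Theorem 5 we need a lower bound that displays $\delta$ and $H$. The next result adapts the construction of Kwon et al. (2021a), adding the waiting state of Domingues et al. (2021). It is proved in Appendix C.

**Proposition 9.** Let $S\ge4$, $Z\ge2$, $H\ge2M\log_2S$, $\varepsilon\le1/(12M)$ and $\delta<1/4$. There is a reward function and an LMDP with $M$ contexts on which every algorithm that is $(\varepsilon,\delta)$-PAC for BPI satisfies
$$\mathbb E[\tau]\ge\frac1{144M\varepsilon^2}\Big(\frac{HSA}{32M}\Big)^M\log\frac1{4\delta}.$$

The table compares the two results for fixed $M$ and $Z$, omitting logarithms and powers of $H$. Each entry holds for both RFE and BPI.

| Regime | Upper bound (Theorem 5) | Lower bound (Proposition 9) |
|---|---|---|
| Small $\delta$ | $\dfrac{(SA)^M}{\varepsilon^2}\log\dfrac1\delta$ | $\dfrac{(SA)^M}{\varepsilon^2}\log\dfrac1\delta$ |
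| Fixed $\delta$ | $\dfrac{S^{M+4}A^{M+1}}{\varepsilon^2}$ | $\dfrac{(SA)^M}{\varepsilon^2}$ |

**Open questions.** For fixed $\delta$, the bounds differ by a factor $S^4A$, whose degree does not grow with $M$. A factor $S^2A$ comes from the number of parameters, and a factor $S^2$ from the number of rounds. We have not determined the exponent of $H$, which lies between $M$ and $4M+3$ for step-dependent transitions. Finally, our guarantee concerns the number of episodes only: we do not claim that the MLE or the maximum in (2) can be computed efficiently.

## 6. Conclusion

We proved that latent MDPs with $M$ contexts have sample complexity $(SA)^{M+O(1)}$ in the numbers of states and actions, with exponent exactly $M$ when $\delta$ is small. The algorithm follows RF-UCRL in reducing a single error bound that is valid for all policies and rewards. The order $2M-1$ in earlier work arises from treating the true model and its competitor symmetrically. An adaptive learner can instead cover the true model with polynomially many stored policies, and only the competitor's $M$ contexts then enter the exponent.

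## Appendix A. High Probability Events

The following bound uses the classical bracketing argument for maximum likelihood (Wong and Shen, 1995). In the algorithm, we apply it conditionally on the episodes that determine $\nu^t$.

**Lemma 10.** Let $x_1,\dots,x_n$ be independent trajectories generated by a policy $\nu$ in $\theta^\star$, and let $\hat\theta$ maximize $\prod_lP_\theta(x_l)$ over $\Theta$. With probability at least $1-\delta$, $\ d_\nu(\hat\theta,\theta^\star)^2\le\beta(n,\delta)/n$.

*Proof.* Let $\eta=1/(2Dn^2)$. Round each parameter of $\theta$ up to a multiple of $\eta$, and define $\bar P_\theta$ from the rounded parameters by the same formula as $P_\theta$. Then $\bar P_\theta\ge P_\theta$. There are at most $\mathcal N=(1+1/\eta)^D$ such functions, and
$$\sum_x\nu(x)\bar P_\theta(x)\le(1+M\eta)(1+SZ\eta)^H\le e^{D\eta}\le1+n^{-2}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have, for all $\theta$,
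$$\prod_{l=1}^n\sqrt{\frac{\bar P_\theta(x_l)}{P(x_l)}}\le\frac{\mathcal N}\delta\Big(\sum_x\nu(x)\sqrt{\bar P_\theta(x)P(x)}\Big)^n .$$
Use $\sqrt{\bar P_\theta}\le\sqrt{P_\theta}+\sqrt{\bar P_\theta-P_\theta}$ and the Cauchy–Schwarz inequality. The sum on the right is then at most $1-d_\nu(\theta,\theta^\star)^2/2+1/n$.

For $\theta=\hat\theta$, the left-hand side is at least $1$. Taking logarithms gives $n\,d_\nu(\hat\theta,\theta^\star)^2\le2+2\log(\mathcal N/\delta)=\beta(n,\delta)$. ∎

## Appendix B. Proof of Auxiliary Lemmas for Theorem 5

### B.1 Proof of Lemma 7

The argument is deterministic, and the objects it constructs are not used by the algorithm. Its potential function is the determinant used for barycentric spanners by Awerbuch and Kleinberg (2008).

**Classes.** Consider a round $t$ and a history $x$ ending at $(i,s)$ with $i\le H$. For $j>i$ and a state $s'$, let
$$\mu(s')=\max_m\sum_\xi\pi^t_x(\xi)p_m(\xi),$$
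where the sum is over the segments from $(i,s)$ to $(j,s')$. Let $\ell(s')$ be the largest $\ell\in\{0,\dots,L-1\}$ with $\mu(s')\le2^{-\ell}$. Then $2^{-\ell(s')}\le2\mu(s')+1/S$. Since $\sum_{s'}\mu(s')\le M$, we get
$$\sum_{s'}2^{-\ell(s')}\le3M. \tag{9}$$
We say that $(t,x)$ belongs to the *class* $(i,s,j,s',\ell(s'))$. It belongs to one class for each $(j,s')$. For a given $(i,s)$ there are at most $HSL$ classes.

**Updating a basis in each class.** Fix a class $c=(i,s,j,s',\ell)$. In this paragraph and the next two, sums over segments range over those from $(i,s)$ to $(j,s')$. We maintain an invertible $M\times M$ matrix $Y_c$, initially $\lambda I$, and a list, initially empty. The *load* of a policy $\phi$ started at $(i,s)$ is
$$\sum_\xi\phi(\xi)\,\|Y_c^{-1}p(\xi)\|_1 .$$
In each round $t=1,\dots,T$ we do the following.

1. Add to the list every pair $(t,x)$ of class $c$ such that $e^t(x)>0$ and $\pi^t_x$ has load greater than $2M$. Give this pair the weight $e^t(x)$.
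2. If the list is nonempty and its total weight $W$ is at least $\bar n^T_i(s)/B$, update $Y_c$ as described next and empty the list.

For the update, let $\phi=W^{-1}\sum e^{t'}(x)\pi_x^{t'}$, with the sum over the list. The load is linear in the policy, so the load of $\phi$ exceeds $2M$. Hence some coordinate $k$ satisfies $\sum_\xi\phi(\xi)|(Y_c^{-1}p(\xi))_k|>2$. Put
$$f(\xi)=\phi(\xi)\,\mathrm{sign}\big((Y_c^{-1}p(\xi))_k\big),\qquad v=\sum_\xi f(\xi)p(\xi),$$
and replace column $k$ of $Y_c$ by $v$. By Cramer's rule, this multiplies the determinant by $(Y_c^{-1}v)_k>2$.

**Properties of the columns.** In every round $t$ after this update, (3) gives $\psi^t_{i,s}\ge W\phi/\bar n^T_i(s)\ge\phi/B$. Also, all pairs of the list have level $\ell$. So at the start of round $t$, column $k$ of $Y_c$ either still has its initial value, or equals $\sum_\omega f_{c,k}(\omega)p(\omega)$ for a function with
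$$|f_{c,k}(\omega)|\le B\,\psi^t_{i,s}(\omega),\qquad\sum_\omega|f_{c,k}(\omega)|\,p_m(\omega)\le2^{-\ell}\quad\text{for all }m. \tag{10}$$
We set $f_{c,k}=0$ for an initial column. We also extend $f_{c,k}$ by zero to segments that end in another state.

**Total weight added to the lists.** All entries of $Y_c$ lie in $[-1,1]$, so $|\det Y_c|\le M^M$. The determinant starts at $\lambda^M$ and at least doubles with each update. There are therefore at most $J-1$ updates, and at most $J$ successive lists.

A round adds weight at most $1$, so each list has weight at most $\bar n^T_i(s)/B+1$. Since $\sum_s\bar n_i^T(s)=T$, the weight added over all rounds and all classes is at most
$$\sum_{i=1}^H\sum_sHSL\cdot J\Big(\frac{\bar n^T_i(s)}B+1\Big)=JLH^2S\Big(\frac TB+S\Big)=\frac T2 . \tag{11}$$

**Small loads imply coverage.** Suppose that, at the start of round $t$, $\pi_x^t$ has load at most $2M$ in every class to which $(t,x)$ belongs. Fix $j>i$. For a segment $\xi$ ending at $(j,s')$, let $c$ be the corresponding class of $(t,x)$, and define
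$$K_{x,j}(\xi,\omega)=\sum_{k=1}^M(Y_c^{-1}p(\xi))_k\,f_{c,k}(\omega).$$
We check the conditions of Definition 6.

- The vector $p(\xi)-\sum_\omega K_{x,j}(\xi,\omega)p(\omega)$ is the contribution of the initial columns to $p(\xi)$. Its entries are at most $\lambda\|Y_c^{-1}p(\xi)\|_1$ in absolute value. Summing over $\xi$ and over the $S$ end states gives (a).
- The first inequality in (10) and the bound on the load give (b).
- The second inequality in (10) gives $\sum_\omega\kappa(\omega)p_m(\omega)\le\sum_{s'}2M\,2^{-\ell(s')}$. By (9) this is at most $6M^2$, which is (c).

Thus every uncovered history $x$ with $e^t(x)>0$ is added to some list in round $t$. A trajectory outside $\mathcal G^t$ has an uncovered prefix, so (11) implies $\sum_{t\le T}(1-e^t(\mathcal G^t))\le T/2$. The lemma follows. ∎

### B.2 Proof of Lemma 8

The induction on the number of components follows Chen and Moitra (2019) and Kwon et al. (2023, 2024). Here it runs on one model only. Treating the two models asymmetrically has a precedent in the conformance testing of automata (Chow, 1978).

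Let $F_h(c,v)=c-\langle v,q_h\cdots q_n\rangle$. This function is linear in $(c,v)$ and nonincreasing in $v$. We argue by induction on $k$. If $k=0$ or $i=n+1$, the term of the empty pattern already gives the bound.

Let $k\ge1$ and $i\le n$, and let $I$ be the support of $v$. For $i\le h\le n$ define
$$u_h=v\,g_{i,h}\,q_h,\qquad v_h=v\,g_{i,h+1},\qquad R_h(y)=3^{k-1}\sum_{\sigma\in\Sigma_{k-1}(h+1)}|c-\langle y,G_\sigma\rangle| .$$
Set $v_{i-1}=v$, so that $u_h=v_{h-1}q_h$. All these vectors vanish outside $I$, and $R_h$ is convex and nonnegative. Sorting the nonempty patterns of $\Sigma_k(i)$ by their first block shows that it is enough to prove
$$F_i(c,v)\le3\sum_{h=i}^n\big(R_h(u_h)+R_h(v_h)\big). \tag{12}$$

**A comparison inequality.** For nonnegative vectors $y,y'$ that vanish outside $I$, we claim that
$$F_{h+1}(c,y)\le F_{h+1}(c,y')_++R_h(y)+R_h(y'). \tag{13}$$
If $y\ge y'$, this follows from monotonicity. Otherwise, let $\alpha=\min\{y_m/y'_m:y'_m>0\}$, which lies in $[0,1)$. The vector $y-\alpha y'$ is nonnegative and vanishes at a coordinate of $I$, so it has at most $k-1$ nonzero entries. By linearity,
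$$F_{h+1}(c,y)=\alpha F_{h+1}(c,y')+F_{h+1}\big((1-\alpha)c,\ y-\alpha y'\big).$$
The induction hypothesis and the triangle inequality bound the last term by $R_h(y)+\alpha R_h(y')$. This proves (13).

**Moving forward in time.** Let $\Phi_h=F_{h+1}(c,v_h)_+$, so that $F_i(c,v)\le\Phi_{i-1}$. Suppose that $v_{h-1}\ge0$. Then $u_h\ge0$ and $\Phi_{h-1}=F_{h+1}(c,u_h)_+$. There are two cases.

If $v_h\ge0$, then (13) gives
$$\Phi_{h-1}\le\Phi_h+R_h(u_h)+R_h(v_h). \tag{14}$$

If $v_h$ has a negative entry, let $y'$ be the last nonnegative point on the line segment from $u_h$ to $v_h$. It vanishes at a coordinate where $v_h$ is negative, and this coordinate lies in $I$. The induction hypothesis and convexity give
$$F_{h+1}(c,y')\le R_h(y')\le R_h(u_h)+R_h(v_h).$$
Applying (13) to $u_h$ and $y'$ then yields
$$\Phi_{h-1}\le3R_h(u_h)+2R_h(v_h). \tag{15}$$

Start from $v_{i-1}=v\ge0$ and apply (14) for $h=i,i+1,\dots$ as long as $v_h\ge0$. At the first $h$ where this fails, finish with (15). If it never fails, finish with $\Phi_n\le|c-\langle v_n,\mathbf 1\rangle|\le R_n(v_n)$. In both cases (12) follows. ∎

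## Appendix C. Proof of Proposition 9

**States and stages.** Let $d$ be the largest integer with $2^{d+1}+2\le S$, so that $2^d\ge S/8$. We use a complete binary tree of depth $d$ and three further states: *wait*, *pass* and the absorbing state *dead*. Let $W=\lfloor H/M\rfloor$. The assumption on $H$ gives $W\ge2(d+1)$.

The first $MW$ steps form $M$ stages of $W$ steps each. After them, every state is absorbing. A stage unfolds as follows, unless the agent is already *dead*.

- The agent starts in *wait*. Action $1$ leads to the root of the tree, and the other actions stay in *wait*. At step $W-d-1$ of the stage, all actions lead to the root.
- At an internal node of the tree, action $1$ goes left and the other actions go right.
- At a leaf, the action leads to *pass* or *dead*, as specified below.
- The agent remains in *pass* until the stage ends. At the last step of a stage, transitions into *pass* are redirected to *wait*.

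In each stage a living agent thus pulls one *arm*, meaning a triple (step, leaf, action). The number of arms is $N=(W-d-1)2^dA$, which satisfies $N\ge2$ and $N\ge HSA/(32M)$.

**Contexts.** The context weights are uniform. Fix $b\in[N]^M$ and $\alpha\in[0,1/4]$.

- In stage $k<M$, arm $b_k$ leads to *dead* exactly in context $k$. Every other arm leads to *dead* exactly in the contexts $\{1,\dots,k-1\}\cup\{M\}$.
- In stage $M$, every arm leads to *pass* and emits a Bernoulli signal of mean $1/2$. The exception is arm $b_M$ in context $M$, whose signal has mean $1/2+\alpha$.

All other signals are $0$. The reward is $1$ if the trajectory contains a signal equal to $1$, and $0$ otherwise.

Given the arms pulled so far, the contexts that survive until stage $k$ are $\{k,\dots,M-1\}$ and exactly one element of $\{1,\dots,k-1\}\cup\{M\}$. This element is $M$ if and only if all earlier arms agree with $b$. Indeed, by induction, the correct arm removes context $k$, while a wrong arm removes that element and context $k$ takes its place.

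Every stage before the last therefore removes exactly one context, whichever arm is pulled. Every policy reaches stage $M$ with probability $1/M$. For $\alpha=0$, the law of the observations does not depend on $b$, and we call it $\mathbb P_0$. Let $\mathbb P_b$ be the law for $\alpha=3M\varepsilon$. It differs from $\mathbb P_0$ only in the signal of the episodes that pull the entire sequence $b$.

**Change of measure.** We may assume $\mathbb E_0[\tau]<\infty$. Let $\tau_b$ be the number of episodes that pull the entire sequence $b$. Then $\sum_b\mathbb E_0[\tau_b]=\mathbb E_0[\tau]/M$.

Let $\hat\pi[b]$ be the probability that the output policy pulls $b$, given that it reaches stage $M$. These probabilities sum to $1$. In the model $b$, the value of $\hat\pi$ is $(1/2+\alpha\hat\pi[b])/M$. So $\hat\pi$ is $\varepsilon$-optimal exactly on the event $E_b=\{\hat\pi[b]\ge2/3\}$, and $\mathbb P_b(E_b)\ge1-\delta$.

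The events $E_b$ are disjoint, so $\mathbb P_0(E_b)\le1/2$ for all but at most one $b$. For each such $b$, the chain rule and the data-processing inequality for relative entropy give
$$\mathbb E_0[\tau_b]\ \mathrm{kl}\big(\tfrac12,\tfrac12+\alpha\big)\ge\mathrm{kl}\big(\mathbb P_0(E_b),\mathbb P_b(E_b)\big)\ge\tfrac12\log\tfrac1\delta-\log2=\tfrac12\log\tfrac1{4\delta},$$
where $\mathrm{kl}$ is the binary relative entropy. Moreover,
$$\mathrm{kl}\big(\tfrac12,\tfrac12+\alpha\big)=-\tfrac12\log(1-4\alpha^2)\le4\alpha^2=36M^2\varepsilon^2 .$$
Summing over at least $N^M-1\ge N^M/2$ values of $b$ yields
$$\mathbb E_0[\tau]\ge\frac{N^M}{144M\varepsilon^2}\log\frac1{4\delta}. \qquad ∎$$
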